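\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\operatorname{\overline{tr}}}
\newcommand{\ts}{\theta^\star}
\newcommand{\err}{\mathcal E}
\newcommand{\sM}{\mathsf M}
\newcommand{\sL}{\mathsf L}

\begin{document}
\title{The Exact Price of an Unknown Hessian in\\ Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In second-order over-the-air federated learning (FL), the parameter server must infer curvature from the noisy gradient sums that drive training. This paper determines how fast any such method can converge on a high-dimensional quadratic loss whose Hessian has a Gaussian prior. Let $d$ be the dimension, $T$ the number of rounds and $S$ the received signal-to-noise ratio. For $T=o(d)$, the optimal contraction of the squared error per round is exactly $(1+q^2S)/(1+S)$. The number $q$ is determined by the prior, and equals $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for an isotropic prior with condition number $\kappa$. This law joins Shannon's capacity formula to the Chebyshev rate, and a recursion that never estimates the Hessian attains it. For large $T/d$, the optimal logarithmic error reduction is $T\log(1+S)-(\frac12+o(1))\,d\log(T/d)$. A quasi-Newton method with a Gaussian Hessian estimate attains both terms. The converses cover all adaptive randomized servers. Under a noise floor, we also obtain the exact optimal cumulative loss for every horizon with $1\ll\log T\ll d$.
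\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning trains a shared model on data that remain with the clients \cite{mcmahan}. In each round, a parameter server (PS) broadcasts the model and collects an average of local gradients. In a wireless network, the channel itself can form this average if the clients transmit simultaneously \cite{yang,amiri}. The cost of a round then does not grow with the number of clients, but every gradient reaches the PS with additive noise.

\subsection{Two Limits on the Number of Rounds}
Two classical results bound the progress per round. If the Hessian of a quadratic loss is known, minimization amounts to conveying the minimizer over a Gaussian channel with feedback. At signal-to-noise ratio (SNR) $S$, the best contraction of the squared error is $1/(1+S)$ \cite{sk,gallager}. If instead the channel is noiseless and only the condition number $\kappa$ is known, Polyak's momentum gives the Chebyshev contraction $((\sqrt\kappa-1)/(\sqrt\kappa+1))^2$ \cite{polyak}. Wireless FL faces both obstacles at once.

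\subsection{Second-Order Wireless FL}
Second-order methods try to remove the second obstacle. The clients may send local Newton directions \cite{yang2}. The GP-FL method of Mohajer Hamidi, Bereyhi, Asaad and Poor \cite{gpfl} asks less of them: they send only gradients, and the PS fits a Gaussian model of the Hessian to what it receives. That work reports gains in experiments and states a linear-quadratic rate. Its analysis, however, assumes that the Hessian estimate is accurate, and its $\mathcal O(\log\log(1/\varepsilon))$ round count omits the channel-noise term. It thus remains to determine how much curvature the PS can learn in this way, and what it gains by doing so.

\subsection{Motivation and Contributions}
We answer these questions for quadratic losses with a Gaussian Hessian. This setting favors Hessian estimation, since the prior is correct and old observations never become stale. With $\err_T$ denoting the relative squared error after $T$ rounds, we prove that the best possible performance is
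\begin{equation}\label{eq:main}
\log\frac1{\err_T}=
\begin{cases}
(1+o(1))\,T\log\dfrac{1+S}{1+q^2S}, & T\ll d,\\[2mm]
T\log(1+S)-\big(\tfrac12+o(1)\big)\,d\log\dfrac Td, & T\gg d.
\end{cases}
\end{equation}
In the second line, $d\to\infty$ at fixed $T/d$, and then $T/d\to\infty$. Our contributions are as follows.

\noindent$\bullet$ We prove the first line for a general prior mean. The converse holds for every server, regardless of its memory, computation and power control. A recursion with two state vectors attains it. Hence learning the Hessian does not improve the exponent during the first $o(d)$ rounds.

\noindent$\bullet$ We prove the second line, including the constant $1/2$. After a pilot phase of $\mathcal O(d)$ rounds, a Gaussian Hessian estimate built from the training gradients is optimal. Over the air, the counterpart of superlinear convergence is a linear rate that rises to channel capacity.

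\noindent$\bullet$ Under a noise floor, we show that the least cumulative loss is $1/(1-q^2)$ times that of Newton's method with the true Hessian, as long as $1\ll\log T\ll d$.

\subsection{Related Works}
Jha, Mayekar and Tyagi \cite{jha} find nearly order-optimal rates for nonsmooth convex optimization over a Gaussian channel. Lin, Kostina and Hassibi \cite{lin} study linear rates over noiseless digital links, where the encoder knows the quantization error and can compensate for it. Accelerated upper bounds under multiplicative noise appear in \cite{gupta}, and lower bounds for span methods under deterministic relative errors in \cite{vasin}. These works do not give the optimal linear rate over a noisy channel.

With exact gradients, average-case optimal methods within the linear class are derived in \cite{pedregosa,lacotte}. Lower bounds for all randomized methods are given in \cite{braverman}, and are tight up to a constant factor in \cite{derezinski}. These bounds count exact queries. They do not cover long sequences of weak queries, which can outnumber the dimension. The cumulative loss of stochastic approximation goes back to Lai and Robbins \cite{lai}. Ge \emph{et al.} \cite{ge} show that the iterates of stochastic gradient descent can be suboptimal by nearly a condition number infinitely often.

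We borrow several ideas. Gaussian Hessian models are developed in \cite{hennig,wills}, and the symmetric Kronecker covariance used in our first converse appears in \cite{hennig}. Tracking the unobserved part of a random matrix is standard in query lower bounds \cite{braverman,derezinski}. Our first algorithm is a damped linear form of approximate message passing \cite{bayati}, with the gains of \cite{sk,gallager}. The second converse uses a change of measure as in \cite{ppv}, the principle that good codes have nearly Gaussian outputs \cite{shamai}, and the method of mixtures \cite{pena}. Its logarithmic term parallels Rissanen's redundancy in universal coding \cite{rissanen}.

\subsection{Notation}
Logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral norm, and $\ntr=\tr/d$. A GOE matrix is symmetric with independent centered Gaussian entries, of variance $1/d$ above the diagonal and $2/d$ on it. Limits refer to $d\to\infty$, and ``w.h.p.'' means with probability tending to one. The symbols $o_P$ and $\mathcal O_P$ denote orders in probability. Positive constants $c,C$ may depend on the prior and the SNR parameters, but not on $d$ or $T$.

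\subsection{Organization}
Section~\ref{sec:pre} gives the model. Sections~\ref{sec:short} and~\ref{sec:long} describe the two algorithms, and Section~\ref{sec:conv} states the results. Section~\ref{sec:num} evaluates the rates, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Over-the-Air Aggregation}
Let $f:\R^d\to\R$ be the weighted average of the local losses. In round $t=0,\dots,T-1$, the PS announces a model $\theta_t$, a prediction $p_t$ of the gradient, and a gain. Each client subtracts $p_t$ from its local gradient and transmits the scaled difference. After channel inversion, beamforming and rescaling, the PS holds
\begin{equation}\label{eq:channel}
y_t=\nabla f(\theta_t)-p_t+\sigma_t\xi_t,\qquad \xi_t\sim\mathcal N(0,I/d)\ \text{i.i.d.}
\end{equation}
For $p_t=0$, this has the form of the aggregate in \cite{gpfl}. The received SNR is
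\[
S_t=\|\nabla f(\theta_t)-p_t\|^2/\sigma_t^2 .
\]

\begin{definition}[Scheme]
A scheme chooses $(\theta_t,p_t,\sigma_t)$ with $\sigma_t>0$, and finally an output $\theta_T$. Each choice is a measurable function of the earlier observations and of a random seed independent of $f$ and the noise. A sequence of schemes indexed by $d$ is \emph{$S$-admissible} if $\sum_{t<T}S_t\le(1+o_P(1))ST$.
\end{definition}

\begin{remark}
The seed may contain the fading states. All information about $f$ passes through \eqref{eq:channel}. We thus exclude local training steps, nonlinear encoders, and noiseless side information such as the exact gradient norms used for power scaling in \cite{gpfl}. Sustaining a fixed SNR requires $\sigma_t\to0$, which bounded transmit power allows when the local signals shrink with their average. Otherwise $\sigma_t$ has a floor, and Corollary~\ref{cor:floor} applies.
\end{remark}

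\subsection{Gaussian Model of the Hessian}
\begin{assumption}[Gaussian loss]\label{as}
The loss is $f(\theta)=\frac12\theta^\T H\theta+g^\T\theta$ with $H=H_0+sW$. Here $s>0$ is fixed, $W$ is GOE, and $g\sim\mathcal N(0,I/d)$ is independent of $W$. The prior mean is $H_0=M^{-1}+\gamma I$ for a deterministic symmetric matrix $M$. The empirical spectral law of $M$ converges to a law $\nu$ with compact support in $(0,\infty)$, and this support contains the spectrum of $M$. Finally,
\[
m=\int x\,\nu(dx),\qquad \gamma=s^2m,\qquad q=s\Big(\int x^2\,\nu(dx)\Big)^{1/2}<1 .
\]
\end{assumption}

This assumption is in force throughout, and the PS knows the prior. The form of $H_0$ is only a parametrization. By Biane's description of free convolution with a semicircle \cite{biane}, it is available whenever $H_0$ has a compactly supported limiting spectral law without outliers and the limiting spectrum of $H$ lies in $(0,\infty)$. If $H_0$ is a multiple of $I$ and $\kappa$ is the limiting condition number of $H$, then
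\[
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \frac1{1-q^2}=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}.
\]
We write $\ts=-H^{-1}g$, $f^\star=f(\ts)$ and $\err_T=\|\theta_T-\ts\|^2/\|\ts\|^2$.

\begin{lemma}\label{lem:spec}
There are constants $0<\mu<L$ such that $\mu I\preceq H\preceq LI$ w.h.p. In probability, $\ntr H^{-1}\to m$, and both $s^2\ntr H^{-2}$ and $s^2\|\ts\|^2$ tend to $q^2/(1-q^2)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:spec}.\end{proof}

\section{Short Horizons: Predictive Aggregation}\label{sec:short}
The first algorithm uses the prior but never updates it. It predicts the gradient from the gap between the model and a moving average $z_t$ of past models. The clients can form this prediction themselves, so no additional vector is broadcast.

\medskip\noindent\textbf{Algorithm 1.} Given deterministic target SNRs $S_t^\circ>0$, put
\[
\alpha_t=\frac{S_t^\circ}{1+S_t^\circ},\qquad
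D_t=\prod_{i<t}\frac{1+q^2S_i^\circ}{1+S_i^\circ},\qquad
\sigma_t^2=\frac{D_t}{S_t^\circ}.
\]
Start from $\theta_0=z_0=0$ and iterate
\begin{equation}\label{eq:alg1}
p_t=\gamma(\theta_t-z_t),\qquad
\theta_{t+1}=\theta_t-\alpha_tMy_t,\qquad
z_{t+1}=z_t+\alpha_t(\theta_t-z_t).
\end{equation}

As $s\to0$, this becomes the feedback scheme of \cite{sk,gallager}. For scalar $M$ and $S_t^\circ\to\infty$, it becomes Polyak's method with momentum $q^2$.

\section{Long Horizons: Hessian Estimation}\label{sec:long}
The second algorithm follows the proposal of \cite{gpfl} to estimate the Hessian from the received gradients. It differs in keeping all training observations, weighting them by their precision, and using a posterior mean in place of a sample. It takes $p_t=0$.

\medskip\noindent\textbf{Algorithm 2.} Given $S$ and a small $\epsilon>0$, put $\tau_0=0$, $\tau_1=\lceil\epsilon^{-3}\rceil$ and $\chi_0=\epsilon$. For $j\ge1$, put $\tau_{j+1}=\lceil(1+\epsilon)\tau_j\rceil$ and $\chi_j=(1+\sqrt\epsilon)/(2\tau_j)$.
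\begin{enumerate}
\item \emph{Pilots.} Query each coordinate vector and its negative $\tau_1$ times, with $\sigma_t^2=(L+2)^2/S$. Average the half-differences to estimate the columns of $H$, and symmetrize to obtain $B_0$. Restart the round counter with $\theta_0=0$ and $\sigma_0=1$.
\item \emph{Epoch $j$.} For $\tau_jd\le t<\tau_{j+1}d$, set
\begin{equation}\label{eq:alg2}
\theta_{t+1}=\theta_t-(1-\rho_j^2)B_j^{-1}y_t,\qquad
\sigma_{t+1}=\rho_j\sigma_t,\qquad \rho_j^2=\frac{1+\chi_j}{1+S}.
\end{equation}
\item \emph{Estimate.} At the start $n=\tau_jd$ of each epoch $j\ge1$, compute
\begin{equation}\label{eq:ls}
B_j=\operatorname*{arg\,min}_{B=B^\T}\ \frac{\|B-H_0\|_F^2}{2s^2}
+\sum_{t<n}\frac{\|y_t-B(\theta_t-\theta_n)\|^2}{\sigma_t^2}.
\end{equation}
\end{enumerate}
The algorithm stops after $T$ rounds, pilots included. The estimate \eqref{eq:ls} is the Gaussian posterior mean when $\theta_n$ is treated as the known minimizer. The factor $1+\chi_j$ reserves power for the remaining Hessian error.

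\section{Convergence Analysis}\label{sec:conv}
\subsection{The Optimal Rate Before the Hessian Is Learned}
Define
\[
R(S)=\log\frac{1+S}{1+q^2S},\qquad
\tilde S_t=\min\Big\{S_t,\ \frac{2(f(\theta_t)-f^\star)}{m\sigma_t^2}\Big\}.
\]
The function $R$ is increasing and concave, and $R(S)\le(1-q^2)S$. Our first result limits the total SNR but not the number of rounds.

\begin{theorem}\label{th:conv}
Let $1\le b=o(d)$, let $T=T(d)$ be arbitrary, and fix $\delta>0$. For every sequence of schemes, w.h.p.
\[
\sum_{t<T}\tilde S_t\le b\quad\Longrightarrow\quad
\log\frac1{\err_T}\le\sum_{t<T}R(\tilde S_t)+\delta b .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

The proof measures the angle between a query and the unknown minimizer in the geometry of the posterior covariance. For any query, the squared sine of this angle is at least $q^2-o_P(1)$. That share of the signal acts as interference, and $R(S)$ is the capacity expression for signal power $(1-q^2)S$ and noise power $1+q^2S$.

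\begin{theorem}\label{th:ach}
Run Algorithm 1 with $S_t^\circ\le\bar S$ for a constant $\bar S$. Let $X_t$ be any one of
\[
\frac{S_t}{S_t^\circ},\qquad
\frac{s^2(1-q^2)\|\theta_t-\ts\|^2}{q^2D_t},\qquad
\frac{2(f(\theta_t)-f^\star)}{mD_t}.
\]
Then $\sup_{t\ge0}\E[(X_t-1)^2\mid H]\to0$ in probability. In particular, $\err_T=(1+o_P(1))D_T$ for every $T=T(d)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:ach}.\end{proof}

\begin{corollary}\label{cor:rate}
Fix $S>0$ and let $1\le T=o(d)$. Every $S$-admissible scheme has $\log(1/\err_T)\le T(R(S)+o_P(1))$. Algorithm 1 with $S_t^\circ=S$ is $S$-admissible and attains this bound.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\subsection{The Cost of Learning the Hessian}
\begin{theorem}\label{th:long}
Fix $S>0$ and $\delta\in(0,1/2)$. There are $\epsilon>0$ and $\tau_\star$ such that, for every fixed integer $\tau\ge\tau_\star$ and $T=\tau d$, the following hold.
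\begin{enumerate}
\item[(i)] Every $S$-admissible scheme satisfies, w.h.p.,
\[
\log(1/\err_T)\le T\log(1+S)-(\tfrac12-\delta)\,d\log\tau .
\]
\item[(ii)] Algorithm 2 is $S$-admissible and satisfies, w.h.p.,
\[
\log(1/\err_T)\ge T\log(1+S)-(\tfrac12+\delta)\,d\log\tau .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:lconv} and~\ref{app:lach}.\end{proof}

The constant has a counting interpretation. A scheme near capacity necessarily reveals about $d^2/2$ Hessian parameters, each at a cost of $\frac12\log\tau$ nats. Each unit of $\log(1/\err_T)$ requires $d/2$ nats of the same channel.

\subsection{Aggregation with a Noise Floor}
When $\sigma_t=\sigma$ and $H$ is known, the Newton recursion $\theta_{t+1}=\theta_t-H^{-1}y_t/(t+1)$ has expected excess loss $\sigma^2\ntr H^{-1}/(2t)$. Its cumulative loss is therefore about $\frac12m\sigma^2\log T$.

\begin{corollary}\label{cor:floor}
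Fix $\sigma>0$, and let $T\to\infty$ with $\log T=o(d)$. Every scheme with $\sigma_t\ge\sigma$ for all $t$ satisfies
\[
\sum_{t<T}\big(f(\theta_t)-f^\star\big)\ge\frac{1-o_P(1)}{1-q^2}\cdot\frac{m\sigma^2}2\log T .
\]
Algorithm 1 with $S_t^\circ=D_t/\sigma^2$ has $\sigma_t=\sigma$ and attains this bound.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\begin{remark}
The corollary concerns the models that are broadcast during training. A separate averaged estimate can be asymptotically efficient without knowledge of the Hessian \cite{pj}.
\end{remark}

\section{Numerical Illustration}\label{sec:num}
Table~\ref{tab} evaluates the two rates in \eqref{eq:main}; it is not a simulation. At $-10$\,dB, learning the Hessian eventually saves a factor of about three in rounds. At $20$\,dB it saves a factor of about twelve, while further power is of little use until the Hessian has been learned.

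\begin{table}[h]
\centering
\caption{Optimal rounds per tenfold reduction of the squared error (isotropic prior, $\kappa=100$)}\label{tab}
\begin{tabular}{lcccc}
\toprule
SNR & $-10$\,dB & $0$\,dB & $10$\,dB & $20$\,dB\\\midrule
$T\ll d$ & 75.5 & 12.7 & 6.4 & 5.8\\
$T\gg d$ & 24.2 & 3.3 & 1.0 & 0.5\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}
Under a Gaussian Hessian model, over-the-air optimization has two regimes, separated at a number of rounds proportional to the dimension. In the first, a momentum recursion is optimal and the rate is $R(S)$. In the second, Gaussian Hessian estimation is optimal and falls short of the capacity bound by about $\frac d2\log(T/d)$. We have not determined the optimal exponent at a fixed finite ratio $T/d$. Losses with a varying Hessian, and clients that do more than transmit gradients, also remain open.

\appendices
\section{Proof of Lemma~\ref{lem:spec}}\label{app:spec}
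On $\bigoplus_{k\ge1}L^2(\nu)^{\otimes k}$, let $\sM$ multiply the first factor by $x$, and let $\sL\psi=1\otimes\psi$. Let $\Omega$ be the constant function $1$ in the first summand. For continuous $h$,
\begin{equation}\label{eq:fock}
\sL^*h(\sM)\sL=\Big(\int h\,d\nu\Big)I,\qquad \sL^*h(\sM)\Omega=0 .
\end{equation}
In the state defined by $\Omega$, the operator $\mathsf W=\sL+\sL^*$ is semicircular and free from $\sM$ \cite{shl}. We use the strong asymptotic freeness of GOE and deterministic matrices \cite{fan} in the following form. If $X$ is a fixed noncommutative polynomial in $(M,M^{-1},W)$, and $\mathsf X$ is the same polynomial in $(\sM,\sM^{-1},\mathsf W)$, then
\begin{equation}\label{eq:strong}
\ntr X=\langle\Omega,\mathsf X\Omega\rangle+o_P(1),\qquad \|X\|\le\|\mathsf X\|+o_P(1).
\end{equation}

By \eqref{eq:fock}, $\|s\sM\sL\|=q$, and the counterpart of $H$ factors as
\begin{equation}\label{eq:factor}
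\mathsf H=(\sM^{-1}+s\sL)^*\sM(\sM^{-1}+s\sL).
\end{equation}
Since $q<1$, this operator is positive and invertible. Applying \eqref{eq:strong} to $H$ and to $\|\mathsf H\|I-H$ gives $\mu$ and $L$.

Define $P_{-1}=0$, $P_0=I$ and $P_{k+1}=-M(sWP_k+\gamma P_{k-1})$. The companion matrix of this recursion and its powers are
\[
K=\begin{pmatrix}-sMW&-\gamma M\\ I&0\end{pmatrix},\qquad
K^k=\begin{pmatrix}P_k&-\gamma P_{k-1}M\\ P_{k-1}&-\gamma P_{k-2}M\end{pmatrix}\quad(k\ge1).
\]
Induction with \eqref{eq:fock} gives $\mathsf P_k=(-s)^k\sum_{j=0}^k(\sM\sL)^j(\sM\sL^*)^{k-j}$. Since $\sM\sL^*=\sM(\sM\sL)^*\sM^{-1}$, we obtain $\|\mathsf P_k\|\le C(k+1)q^k$. Fix $q_1\in(q,1)$. For a large fixed $k_0$, \eqref{eq:strong} gives $\|K^{k_0}\|\le q_1^{k_0}$ and $\|K\|\le C$ w.h.p. Hence, w.h.p.,
\begin{equation}\label{eq:decay}
\|P_k\|\le\|K^k\|\le Cq_1^k\quad\text{for all }k\ge0 .
\end{equation}
Summing the recursion now yields $H^{-1}=\sum_kP_kM$. With $\psi_k=(-s\sL\sM)^k\Omega$, we have
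\begin{equation}\label{eq:orth}
\mathsf P_k\sM\Omega=\sM\psi_k,\qquad
\langle\psi_j,h(\sM)\psi_k\rangle=\mathbf 1_{j=k}\,q^{2k}\int h\,d\nu .
\end{equation}
By \eqref{eq:decay}, we may apply \eqref{eq:strong} term by term. This gives $\ntr H^{-1}\to m$ and $s^2\ntr H^{-2}\to\sum_{k\ge0}q^{2k+2}$. Given $H\succeq\mu I$, the variable $\|\ts\|^2$ has mean $\ntr H^{-2}$ and variance $\mathcal O(1/d)$, which proves the last claim.

\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}
Border $W$ with the column $g$ and an independent diagonal entry to form a GOE matrix $\bar W$ of size $d+1$. Let $\Pi$ be the projection onto the first $d$ coordinates, and put $\bar\theta=(s\theta,1)$. Then
\[
\nabla f(\theta)=F\bar\theta,\qquad F=s^{-1}H_0\Pi+\Pi\bar W,\qquad F\Pi^\T=H/s .
\]
Write $\langle x,x'\rangle_\Sigma=x^\T\Sigma x'$. We first enlarge the information of the PS so that the posterior has a simple form.

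\begin{lemma}\label{lem:post}
The scheme can be realized with a filtration $(\mathcal F_t)$ such that $\mathcal F_t$ contains the seed and $y_0,\dots,y_{t-1}$, and the following holds. Given $\mathcal F_t$, we have $\bar W=A_t+\Sigma_t^{1/2}Z\Sigma_t^{1/2}$ with $Z$ GOE. Here $A_t$ and $\Sigma_t$ are $\mathcal F_t$-measurable, $\Sigma_0=I$, and
\begin{equation}\label{eq:prec}
\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\bar\theta_t\bar\theta_t^\T/\sigma_t^2 .
\end{equation}
\end{lemma}
\begin{proof}
Assume the claim at time $t$ and drop the index. Write $\Sigma^{1/2}\bar\theta/\sigma=\sqrt a\,u$ with $\|u\|=1$. Generate the channel noise as $\xi=\Pi(\Sigma^{1/2}\xi'+(I-\Sigma)^{1/2}\xi'')$, where $\xi'$ and $\xi''$ are fresh $\mathcal N(0,I/d)$ vectors in $\R^{d+1}$. This noise has the required law and is independent of $\bar W$ and the past. Reveal $\sqrt a\,Zu+\xi'$ and $\xi''$, which determine $y_t$.

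In an orthonormal basis beginning with $u$, the entries of $Z$ on and above the diagonal remain independent and Gaussian. The variance of $Z_{1j}$ is divided by $1+a$ for $j>1$, that of $Z_{11}$ is divided by $1+2a$, and the others are unchanged. Reveal one more Gaussian observation of $Z_{11}$, so that its factor becomes $(1+a)^2$. The centered posterior of $Z$ is then the law of $JZ'J$, with $Z'$ GOE and $J=(I+auu^\T)^{-1/2}$. Since $\Sigma^{1/2}J^2\Sigma^{1/2}=\Sigma_{t+1}$, orthogonal invariance completes the induction.
\end{proof}

\begin{lemma}\label{lem:angle}
Let $\bar W=A+\Sigma^{1/2}Z\Sigma^{1/2}$ with $Z$ GOE, where $A$ and $0\prec\Sigma\preceq I$ are deterministic. Fix $\theta,p\in\R^d$. Let $v=\|\bar\theta\|_\Sigma^2$, let $\phi$ be the $\Sigma$-angle between $\bar\theta$ and $\bar\theta^\star$, and put $\eta=d^{-1/4}+\tr(I-\Sigma)/d$. Outside an event of probability at most $Cd^{-1/2}$, the condition $H\succeq\mu I$ implies
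\begin{align*}
\|\nabla f(\theta)-p\|^2&\ge(1-C\eta)v,\\
2(f(\theta)-f^\star)&\ge(\ntr H^{-1}-C\eta)v,\\
\tan^2\phi&\ge s^2\ntr H^{-2}-C\eta .
\end{align*}
\end{lemma}
\begin{proof}
Choose a hyperplane $V\subset\R^d$ and a vector $e$ such that $\R^{d+1}=\R\bar\theta\oplus\Pi^\T V\oplus\R e$ is a $\Sigma$-orthogonal decomposition. Let $\Pi_V$ be the Euclidean projection onto $V$. Let $H_V$ and $\Gamma$ be the compressions of $H$ and $\Pi\Sigma\Pi^\T$ to $V$, and put
\[
x=\Pi_VF\bar\theta/\sqrt v,\qquad \omega=\Pi_VFe .
\]
Let $u=\Sigma^{1/2}\bar\theta/\sqrt v$. The vector $x$ depends on $Z$ only through the component of $Zu$ in $u^\perp$. The pair $(H_V,\omega)$ depends only on the compression of $Z$ to $u^\perp$. Thus $x$ is independent of $(H_V,\omega)$, and it is Gaussian with covariance $\Gamma/d$.

Suppose that $H\succeq\mu I$. Then
\[
\frac{\|\nabla f(\theta)-p\|^2}v\ge\Big\|x-\frac{\Pi_Vp}{\sqrt v}\Big\|^2,\qquad
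\frac{2(f(\theta)-f^\star)}v\ge\|H_V^{-1/2}x\|^2 ,
\]
where the second bound follows by minimizing $f$ over $\theta+V$ only. Next write $\bar\theta^\star=c_1\bar\theta/\sqrt v+\Pi^\T h+c_2e$ with $h\in V$. The equation $\Pi_VF\bar\theta^\star=0$ gives $h=-sH_V^{-1}(c_1x+c_2\omega)$. Let $J$ be the orthogonal projection that annihilates the single vector $\Gamma^{1/2}H_V^{-1}\omega$. If $c_1\ne0$, then
\[
\tan^2\phi\ge\|\Gamma^{1/2}h\|^2/c_1^2\ge\|sJ\Gamma^{1/2}H_V^{-1}x\|^2 .
\]
If $c_1=0$, then $\tan^2\phi=\infty$.

Condition on $(H_V,\omega)$ with $H_V\succeq\mu I$. Each of the three lower bounds is the squared norm of a Gaussian vector whose covariance has norm at most $C/d$. By Anderson's inequality, removing the mean can only increase the probability that this norm is small. By Chebyshev's inequality, each bound is therefore at least the trace of its covariance minus $d^{-1/4}$, except with probability $Cd^{-1/2}$.

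It remains to estimate the traces. With $k=\tr(I-\Sigma)\ge\tr(I_V-\Gamma)$, we have
\begin{gather*}
\tr\Gamma\ge d-1-k,\qquad \tr(\Gamma H_V^{-1})\ge\tr H_V^{-1}-k/\mu,\\
\tr\big(J(\Gamma^{1/2}H_V^{-1}\Gamma^{1/2})^2\big)\ge\tr H_V^{-2}-(2k+1)/\mu^2 .
\end{gather*}
When $H\succeq\mu I$, interlacing gives $\tr H_V^{-j}\ge\tr H^{-j}-\mu^{-j}$ for $j=1,2$.
\end{proof}

We now prove the theorem. Put $a_t=\|\bar\theta_t\|_{\Sigma_t}^2/\sigma_t^2$ and $v_t^\star=\|\bar\theta^\star\|_{\Sigma_t}^2$, and let $\phi_t$ be the angle at time $t$. The Sherman--Morrison formula applied to \eqref{eq:prec} gives
\begin{equation}\label{eq:step}
\frac{v_t^\star}{v_{t+1}^\star}=\frac{1+a_t}{1+a_t\sin^2\phi_t},\qquad
\tr(\Sigma_t-\Sigma_{t+1})\le a_t .
\end{equation}
Let $n$ be the first $t<T$ with $a_0+\dots+a_t>2b$, and let $n=T$ if there is none. Since $a_t$ is $\mathcal F_t$-measurable, $n$ is a stopping time. For $t\le n$, we have $\tr(I-\Sigma_t)\le2b=o(d)$.

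Let $\mathcal B_t$ be the exceptional event of Lemma~\ref{lem:angle}, applied conditionally on $\mathcal F_t$, with $p_T=0$. Then
\[
\Pr(\mathcal B_n)\le Cd^{-1/2},\qquad \E\sum_{t<n}a_t\mathbf 1_{\mathcal B_t}\le Cbd^{-1/2}.
\]
So w.h.p. $\mathcal B_n$ does not occur, and the exceptional rounds before $n$ have total weight $o_P(b)$. By Lemma~\ref{lem:spec}, w.h.p. all other times $t\le n$ satisfy
\begin{equation}\label{eq:good}
\sin^2\phi_t\ge q^2-\eta',\qquad \tilde S_t\ge(1-\eta')a_t\quad\text{(the latter for $t<T$)},
\end{equation}
where $\eta'=o_P(1)$ does not depend on $t$.

If $n<T$, these facts give $\sum_t\tilde S_t\ge(2-o_P(1))b>b$. We may thus assume $n=T$, so that $\sum_ta_t\le2b$. For $x\in[0,1]$, the function $\log\frac{1+a}{1+ax}$ is at most $a$, is nondecreasing and $1$-Lipschitz in $a$, and is nonincreasing and $a$-Lipschitz in $x$. Hence \eqref{eq:step} and \eqref{eq:good} yield
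\[
\log(v_0^\star/v_T^\star)\le\sum_{t<T}R(\tilde S_t)+o_P(b).
\]
Finally,
\[
s^2\|\theta_T-\ts\|^2\ge\|\bar\theta_T-\bar\theta^\star\|_{\Sigma_T}^2\ge v_T^\star\sin^2\phi_T\ge(q^2-\eta')v_T^\star .
\]
Since $v_0^\star=1+s^2\|\ts\|^2$, Lemma~\ref{lem:spec} gives $s^2\|\ts\|^2=(q^2+o_P(1))v_0^\star$. Thus $\err_T\ge(1-o_P(1))v_T^\star/v_0^\star$, and the theorem follows.

\section{Proof of Theorem~\ref{th:ach}}\label{app:ach}
Choose $q<q_1<q_2<1$ with $2(q_2^2-q^2)\le(1-q_2)^2/(1+\bar S)$. Condition on an $H$ that satisfies \eqref{eq:decay} and $\mu I\preceq H\preceq LI$. Put $e_t=\theta_t-\ts$ and $r_t=\nabla f(\theta_t)-p_t$, and let $x_t$ be the stacked vector $(e_t,z_t-\ts)$. Then $Mr_t$ is the first block of $(I-K)x_t$, and \eqref{eq:alg1} reads
\[
x_{t+1}=((1-\alpha_t)I+\alpha_tK)x_t-\alpha_t\sigma_t(M\xi_t,0),\qquad x_0=\sum_kK^k(Mg,0).
\]
Define vector-valued power series $c_t(\zeta)=\sum_kc_{t,k}\zeta^k$ and $u_t(\zeta)=\sum_ku_{t,k}\zeta^k$ by
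\[
c_0=\frac g{1-\zeta},\qquad c_{t+1}=(1-\alpha_t+\alpha_t\zeta)c_t-\alpha_t\sigma_t\xi_t,\qquad u_t=(1-\zeta)c_t .
\]
By induction, $x_t=\sum_kK^k(Mc_{t,k},0)$. Therefore
\begin{equation}\label{eq:expand}
e_t=\sum_kP_kMc_{t,k},\qquad r_t=\sum_kM^{-1}P_kMu_{t,k}.
\end{equation}
The vectors $c_{t,k}$ and $u_{t,k}$ are scalar linear combinations of $g,\xi_0,\xi_1,\dots$, and are independent of $H$.

Let $\Phi_t(\zeta)=\E\|u_t(\zeta)\|^2$ for complex $\zeta$, so that $\Phi_0=1$. Since $\alpha_t^2\sigma_t^2=\alpha_t(1-\alpha_t)D_t$,
\[
\Phi_{t+1}=|1-\alpha_t+\alpha_t\zeta|^2\,\Phi_t+\alpha_t(1-\alpha_t)|1-\zeta|^2D_t .
\]
We also have $D_{t+1}=(1-\alpha_t+\alpha_tq^2)D_t$, and the identity
\[
|1-\alpha+\alpha\zeta|^2+\alpha(1-\alpha)|1-\zeta|^2=1-\alpha+\alpha|\zeta|^2 .
\]
It follows that $\Phi_t=D_t$ on the whole circle $|\zeta|=q$. By Parseval's identity,
\begin{equation}\label{eq:pars}
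\sum_kq^{2k}\E\|u_{t,k}\|^2=D_t,\qquad \sum_kq^{2k}\E\|c_{t,k}\|^2=\frac{D_t}{1-q^2}.
\end{equation}
On the circle $|\zeta|=q_2$, the bound $\Phi_t\le2D_t$ propagates, because
\[
\Phi_{t+1}\le\big[2(1-\alpha_t+\alpha_tq_2^2)-\alpha_t(1-\alpha_t)(1-q_2)^2\big]D_t\le2D_{t+1}.
\]
Consequently,
\begin{equation}\label{eq:tail}
\E\|u_{t,k}\|^2+\E\|c_{t,k}\|^2\le CD_tq_2^{-2k}\quad\text{for all }t,k .
\end{equation}

For $X\in\{I,H\}$, isotropy gives
\[
\E[e_t^\T Xe_t\mid H]=\sum_{j,k}\ntr(MP_j^\T XP_kM)\,\E\langle c_{t,j},c_{t,k}\rangle .
\]
The same formula with $X=M^{-2}$ and $u$ in place of $c$ gives $\E[\|r_t\|^2\mid H]$. By \eqref{eq:decay} and \eqref{eq:tail}, term $(j,k)$ is at most $CD_t(q_1/q_2)^{j+k}$ in absolute value. We may therefore replace the traces by their limits $\langle\sM\psi_j,\mathsf X\sM\psi_k\rangle$, with a total error $o_P(1)D_t$ uniformly in $t$.

By \eqref{eq:orth} and \eqref{eq:pars}, the resulting values are $D_t$ for $\|r_t\|^2$ and $q^2D_t/(s^2(1-q^2))$ for $\|e_t\|^2$. For $e_t^\T He_t$, use \eqref{eq:factor} and $(\sM^{-1}+s\sL)\sM\psi_k=\psi_k-\psi_{k+1}$. The value is then $m\sum_kq^{2k}\E\|u_{t,k}\|^2=mD_t$. So the conditional mean of $X_t$ tends to one uniformly in $t$.

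Given $H$, the vectors $e_t$ and $r_t$ are centered Gaussian. By \eqref{eq:expand}, \eqref{eq:decay}, \eqref{eq:tail} and Minkowski's inequality, their covariances have norm at most $CD_t/d$. Hence $\operatorname{Var}(X_t\mid H)\le C/d$. The claim on $\err_T$ follows from Lemma~\ref{lem:spec}.

\section{Proof of Theorem~\ref{th:long}(i)}\label{app:lconv}
Let $O$, $\tilde O$ and $\Xi$ be the $d\times T$ matrices with columns $y_t/\sigma_t$, $(y_t+p_t)/\sigma_t$ and $\xi_t$. With $w_t=(\theta_t-\ts)/\sigma_t$, column $t$ of $\tilde O$ equals $Hw_t+\xi_t$. Let $G=\sum_tw_tw_t^\T$ have eigenvalues $\ell_1,\dots,\ell_d$, and put $\Lambda=\log\det(I+s^2G)$. Define $r$ by
\[
\log r^{-2}=T\log(1+S)-(\tfrac12-\delta)d\log\tau .
\]
For a suitable constant $C_0$, an admissible scheme satisfies w.h.p.
\begin{equation}\label{eq:typ}
\begin{gathered}
\|H\|\le L,\qquad\|\ts\|\le C_0,\qquad\|\Xi\|\le\sqrt\tau+2,\\
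\|\Xi\|_F^2\ge T-d,\qquad\|O\|_F^2\le(1+S)(T+d).
\end{gathered}
\end{equation}
For the last bound, the cross term between signal and noise has predictable quadratic variation $\sum_tS_t/d=\mathcal O_P(1)$. Let $\mathcal A$ be the event that \eqref{eq:typ} holds and $\|\theta_T-\ts\|\le C_0r$. It suffices to show that $\Pr(\mathcal A)\to0$ uniformly over the seed. We fix the seed, so that all choices of the scheme are functions of the earlier columns of $O$.

\emph{Step 1: change of prior.} Given $H$ with $\|H\|\le L$, the density of $\ts$ is at most $L^d(d/2\pi)^{d/2}$. Let $\Pr'$ be the law under which $\ts$ is instead uniform on the ball of radius $C_0$ and independent of $H$. Then $\Pr(\mathcal A)\le e^{Cd}\Pr'(\mathcal A)$. We show that $\Pr'(\mathcal A)\le e^{-cd^2}$.

\emph{Step 2: likelihood ratios.} Let $\pi$ denote densities under $\Pr'$. Let $Q$ be the law, with density $\pi_Q$, under which $O$ has i.i.d.\ $\mathcal N(0,(1+S)/d)$ entries. On $\mathcal A$,
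\[
\log\frac{\pi(O\mid H,\ts)}{\pi_Q(O)}=\frac{dT}2\log(1+S)-\frac d2\|\Xi\|_F^2+\frac{d\|O\|_F^2}{2(1+S)}
\le\frac{dT}2\log(1+S)+d^2 .
\]
Given $(O,\ts)$, the posterior of $H$ is Gaussian. In an eigenbasis of $G$, the precision of entry $(i,j)$ is its prior precision times $1+s^2(\ell_i+\ell_j)$. Bayes' rule gives
\[
\log\frac{\pi(O\mid H,\ts)}{\pi(O\mid\ts)}=\log\frac{\pi(H\mid O,\ts)}{\pi(H)}
\ge\frac12\sum_{i\le j}\log\big(1+s^2(\ell_i+\ell_j)\big)-\frac Y2\ge\frac{d\Lambda}4-\frac Y2 ,
\]
where $Y$ is chi-squared with $d(d+1)/2$ degrees of freedom. Outside the event $Y>2d^2$, which has probability at most $e^{-cd^2}$, we thus have on $\mathcal A$
\begin{equation}\label{eq:lr}
\log\frac{\pi(O\mid\ts)}{\pi_Q(O)}\le\frac{dT}2\log(1+S)-\frac{d\Lambda}4+2d^2 .
\end{equation}
If $O\sim Q$ is independent of $\ts$, then $\|\theta_T-\ts\|\le C_0r$ has conditional probability at most $r^d$ given $O$. Changing measure by \eqref{eq:lr}, we obtain for every number $\Lambda_0$ and every event $\mathcal B$ determined by $O$
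\begin{equation}\label{eq:com}
\Pr{}'(\mathcal A,\ Y\le2d^2,\ \Lambda\ge\Lambda_0,\ \mathcal B)
\le Q(\mathcal B)\exp\Big(\frac{1-2\delta}4d^2\log\tau-\frac{d\Lambda_0}4+2d^2\Big).
\end{equation}
For $\Lambda_0=(1-\delta)d\log\tau$ and large $\tau$, the right side is at most $e^{-d^2}$.

\emph{Step 3: schemes that leave directions unexplored.} Suppose that $\mathcal A$ holds and $\Lambda<(1-\delta)d\log\tau$. Then at least $k=\lceil\delta d/2\rceil$ indices satisfy $1+s^2\ell_i\le\tau^{1-\delta/2}$. The ordered singular values of $\tilde O$ are at most $L\sqrt{\ell_i}+\sqrt\tau+2$. For large $\tau$, the following event $\mathcal B$ therefore occurs: some $U\in\R^{d\times k}$ with orthonormal columns satisfies
\[
\|U^\T\tilde O\|_F^2\le k(1+S/2)\tau,\qquad\text{and}\qquad \log\det(I+\tilde O\tilde O^\T)\le3d\log\tau .
\]
This event is determined by $O$. We claim that $Q(\mathcal B)\le e^{-ckT}$. Then \eqref{eq:com} with $\Lambda_0=0$ is at most $e^{-d^2}$ for large $\tau$, which finishes the proof.

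To prove the claim, fix $\eta\in(0,1/3)$ so small that $\log(1+\eta(1-3\eta)^2)>\eta(1+S/2)/(1+S)$. For $X\in\R^{d\times k}$, put
\[
\Psi(X)=\frac T2\log\det(I+\eta X^\T X)-\frac{\eta d}{2(1+S)}\|X^\T\tilde O\|_F^2 .
\]
Under $Q$, each column of $\tilde O$ is a fresh Gaussian vector plus a predictable shift. Such a shift can only decrease the expectation of the exponential of a nonpositive quadratic form. Hence $\E_Qe^{\Psi(X)}\le1$. Let $\lambda$ be the law of a $d\times k$ matrix $X_0$ with i.i.d.\ $\mathcal N(0,1/d)$ entries. Then $\E_Q\int e^\Psi d\lambda\le1$.

On $\mathcal B$, let $\lambda'$ be the law of $X=U+\eta(I+\tilde O\tilde O^\T)^{-1/2}X_0$. The formula for Gaussian relative entropy gives
\[
\mathrm{KL}(\lambda'\|\lambda)\le\tfrac k2\big(d+2d\log(1/\eta)+3d\log\tau\big).
\]
Under $\lambda'$, the mean of $\|X^\T\tilde O\|_F^2$ is at most $k((1+S/2)\tau+1)$. Since $\|X_0\|\le3$ w.h.p., the mean of $\log\det(I+\eta X^\T X)$ is at least $(1-o(1))k\log(1+\eta(1-3\eta)^2)$. Jensen's inequality now gives, for large $\tau$ and $d$,
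\[
\log\int e^\Psi d\lambda\ge\int\Psi\,d\lambda'-\mathrm{KL}(\lambda'\|\lambda)\ge2ckT-Ckd\log\tau\ge ckT .
\]
Markov's inequality proves the claim.

\section{Proof of Theorem~\ref{th:long}(ii)}\label{app:lach}
Here $\mathcal O(\cdot)$ for a matrix refers to the spectral norm. Its constant does not depend on $\epsilon$, $j$ or $\tau$, and $\epsilon$ is sufficiently small. Since $\tau$ is fixed, there are finitely many epochs, and we may intersect their high-probability events. Condition on a loss with $\mu I\preceq H\preceq LI$ and $\frac12\le\|g\|\le2$. W.h.p., $\|\xi_t\|\le2$ in every round.

We use a standard bound. For predictable vectors $w_t$ and a deterministic $a>0$, w.h.p.
\begin{equation}\label{eq:mart}
\Big\|\sum_tw_tw_t^\T\Big\|\le a\quad\Longrightarrow\quad\Big\|\sum_t\xi_tw_t^\T\Big\|\le6\sqrt a .
\end{equation}
Indeed, for unit vectors $h,h'$, the Gaussian exponential supermartingale bounds by $e^{-9d/2}$ the probability that the left condition holds and $\sum_t(h^\T\xi_t)(w_t^\T h')>3\sqrt a$. A union bound over two $\frac14$-nets of size $9^d$ gives \eqref{eq:mart}.

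Let $E_j=HB_j^{-1}-I$. We prove by induction that, w.h.p.,
\begin{equation}\label{eq:ind}
\|E_j\|\le\epsilon,\qquad S\,\ntr(E_jE_j^\T)\le(1-\sqrt\epsilon/2)\chi_j .
\end{equation}
The pilot rounds have $S_t\le S$ and give $\|B_0-H\|\le C/\sqrt{\tau_1}$ w.h.p. This proves \eqref{eq:ind} for $j=0$.

\emph{Step 1: power in one epoch.} Assume \eqref{eq:ind} up to index $j$, and drop that index. The normalized gradient $u_t=\nabla f(\theta_t)/\sigma_t$ has $S_t=\|u_t\|^2$. By \eqref{eq:alg2},
\begin{equation}\label{eq:ar}
u_{t+1}=Au_t-F\xi_t,\qquad A=\rho I-\beta E,\quad F=\beta(I+E),\quad\beta=\rho^{-1}-\rho .
\end{equation}
Since $\|A\|\le1-c$ in this and all earlier epochs, $\|u_t\|\le C$ throughout them.

Let $P$ solve $P=APA^\T+FF^\T$. Write $P=S'I+X$ with $S'=\rho^{-2}-1\le S$. As $\rho S'=\beta$, the terms linear in $E$ cancel, and
\[
X=AXA^\T+\beta^2\rho^{-2}EE^\T .
\]
Thus $P=SI+\mathcal O(\epsilon)$. Using $\beta^2/(1-\rho^2)=S'$ and $\|A\|\le\rho+C\epsilon$, we obtain
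\begin{equation}\label{eq:power}
1+\ntr P\le\rho^{-2}\big(1+(1+C\epsilon)S\,\ntr(EE^\T)\big)\le\rho^{-2}(1+\chi)=1+S .
\end{equation}

Let the epoch have $\ell d$ rounds, and collect its vectors $u_t$ and $\xi_t$ in matrices $U$ and $\Xi$. W.h.p., $\Xi\Xi^\T=\ell I+\mathcal O(\sqrt\ell)$. From \eqref{eq:ar}, $\|U\|\le\|A\|\|U\|+C\|\Xi\|+C$, so $\|U\|\le C\sqrt\ell$. Then \eqref{eq:mart} gives $\|\Xi U^\T\|\le C\sqrt\ell$. Summing outer products in \eqref{eq:ar} yields
\begin{equation}\label{eq:lyap}
UU^\T-AUU^\T A^\T=F\Xi\Xi^\T F^\T-AU\Xi^\T F^\T-F\Xi U^\T A^\T+u_-u_-^\T-u_+u_+^\T ,
\end{equation}
where $u_-$ and $u_+$ are the initial and final states. Hence $UU^\T=\ell P+\mathcal O(\sqrt\ell)$. Every complete epoch has $\ell\ge\epsilon^{-2}$, and so satisfies
\begin{equation}\label{eq:gram}
UU^\T=\ell\,(SI+\mathcal O(\epsilon)).
\end{equation}

Next, take the trace of \eqref{eq:lyap} against $\sum_{k\ge0}(A^\T)^kA^k$. This matrix has bounded norm and is fixed at the start of the epoch. We obtain $\sum_tS_t=\ell\tr P+\mathcal O_P(1)$, since the fluctuations form martingales with $\ell d$ increments of conditional variance $\mathcal O(1/d)$. Here and below, martingales are stopped if $\|u_t\|$ exceeds $C$. By \eqref{eq:power}, the total SNR of the epoch is at most $S\ell d+\mathcal O_P(1)$.

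\emph{Step 2: accuracy of the next estimate.} Let $j\ge1$, assume \eqref{eq:ind} for all smaller indices, and let $n=\tau_jd$. Put
\[
w_t=H^{-1}u_t=\frac{\theta_t-\ts}{\sigma_t},\qquad G=\sum_{t<n}w_tw_t^\T,\qquad N=\sum_{t<n}\xi_tw_t^\T .
\]
By \eqref{eq:gram} and \eqref{eq:mart}, $G=S\tau_j(H^{-2}+\mathcal O(\epsilon))$ and $\|N\|\le C\sqrt{\tau_j}$.

The normalized regressors in \eqref{eq:ls} are $w_t-(\sigma_n/\sigma_t)w_n$. Their distances from $w_t$ sum to $\mathcal O(1)$, because $\sigma_t$ decays geometrically. The prior term contributes $I/(2s^2)$ to the Gram matrix and $(H_0-H)/(2s^2)$ to the noise matrix. The normal equation for $\Delta=B_j-H$ is therefore
\[
\Delta\hat G+\hat G\Delta=\hat N+\hat N^\T,\qquad \hat G=G+\mathcal O(1),\quad\hat N=N+\mathcal O(1).
\]
Its solution is $\int_0^\infty e^{-x\hat G}(\hat N+\hat N^\T)e^{-x\hat G}dx$. Hence $\|\Delta\|\le C/\sqrt{\tau_j}\le C\epsilon^{3/2}$, and $\|E_j\|\le\epsilon$.

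Let $\Delta_0$ solve $S\tau_j(\Delta_0H^{-2}+H^{-2}\Delta_0)=N+N^\T$. The same integral formula gives $\|\Delta-\Delta_0\|\le C\epsilon/\sqrt{\tau_j}$, so
\begin{equation}\label{eq:Ej}
E_j=-\Delta B_j^{-1}=-\Delta_0H^{-1}+\mathcal O(\epsilon/\sqrt{\tau_j}).
\end{equation}
In an eigenbasis of $H$, with eigenvalues $\lambda_i$,
\[
(S\tau_j)^2\|\Delta_0H^{-1}\|_F^2=\sum_{i,k}\frac{(N_{ik}+N_{ki})^2}{2(\lambda_i^{-2}+\lambda_k^{-2})} .
\]
Evaluate the quadratic form on the right along the partial sums $N_t$ of $N$. Its compensator at time $n$ is
\[
\sum_{i,k}\frac{(1+\mathbf 1_{i=k})(G_{ii}+G_{kk})}{2d(\lambda_i^{-2}+\lambda_k^{-2})}=(1+\mathcal O(\epsilon))\,S\tau_j\frac{d+1}2 .
\]
The martingale increments have second moments at most $C(1+\E\|N_t\|_F^2/d)\le C\tau_j$. The martingale part is thus $\mathcal O_P(\sqrt d)$. With \eqref{eq:Ej}, this gives $S\,\ntr(E_jE_j^\T)\le(1+C\epsilon)/(2\tau_j)$ w.h.p., which completes the induction. By Step 1, Algorithm 2 is $S$-admissible.

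\emph{Step 3: the final error.} Let $\sigma_{\rm end}$ be the last noise level. Since $\|u_t\|\le C$ and $\|\ts\|\ge c$, we have $\err_T\le C\sigma_{\rm end}^2$. For $j\ge1$, $\tau_{j+1}/\tau_j\le1+2\epsilon$, and so $(\tau_{j+1}-\tau_j)/\tau_j\le(1+2\epsilon)\log(\tau_{j+1}/\tau_j)$. Summing $\log\rho_j^{-2}\ge\log(1+S)-\chi_j$ over the rounds gives
\[
\log\sigma_{\rm end}^{-2}\ge(T-2\tau_1d)\log(1+S)-\epsilon\tau_1d-\frac{(1+\sqrt\epsilon)(1+2\epsilon)}2\,d\log(2\tau).
\]
Choosing first $\epsilon$ small and then $\tau_\star$ large proves the claim.

\section{Proofs of Corollaries~\ref{cor:rate} and~\ref{cor:floor}}\label{app:cor}
For Corollary~\ref{cor:rate}, apply Theorem~\ref{th:conv} with $b=1+2ST$. Then use $\tilde S_t\le S_t$ and the concavity of $R$. By Theorem~\ref{th:ach} and Jensen's inequality, every deterministically weighted average of the $X_t$ tends to one in probability. Hence Algorithm 1 is $S$-admissible, and $\log(1/\err_T)=TR(S)+o_P(1)$.

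For Corollary~\ref{cor:floor}, put $\mathcal L=2\sum_{t<T}(f(\theta_t)-f^\star)/(m\sigma^2)$ and $b=\log T/(1-q^2)$. We must show that $\mathcal L\ge(1-o_P(1))b$, so suppose that $\mathcal L\le b$. Let the output $\theta_T$ be the average of $\theta_0,\dots,\theta_{T-1}$. Convexity and Lemma~\ref{lem:spec} give $\err_T\le Cb/T$ w.h.p. Since $\sum_t\tilde S_t\le\mathcal L$ and $R(S)\le(1-q^2)S$, Theorem~\ref{th:conv} yields
\[
\log T-\log(Cb)\le(1-q^2)\mathcal L+o_P(b),
\]
which is the lower bound. For Algorithm 1 with $S_t^\circ=D_t/\sigma^2\le1/\sigma^2$, we have
\[
\frac1{D_{t+1}}=\frac1{D_t}+\frac{1-q^2}{\sigma^2+q^2D_t}.
\]
Thus $tD_t\to\sigma^2/(1-q^2)$ as $t\to\infty$. Theorem~\ref{th:ach} then gives $\mathcal L=(1+o_P(1))\sum_{t<T}D_t/\sigma^2=(1+o_P(1))b$.

\end{document}
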